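# A short proof of asymptotic normality for the single-index pseudo-likelihood estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Delecroix, Härdle and Hristache estimate the parameter of a single-index conditional density by maximizing a kernel pseudo-likelihood on a compact trimming set. We give a short, self-contained proof of their asymptotic normality theorem, for smooth fourth order kernels and bandwidths of order $n^{-\delta}$, $1/8<\delta<1/6$. Its core is one integration by parts. As in the original argument, the densities must be smooth across the ends of the index range. This conflicts with the original positivity assumption, so we allow a smooth weight on the index, which makes the hypotheses satisfiable. The original statement is the case of weight one. If smoothness is required only on the support, an example shows that the unweighted estimator can fail to be $\sqrt n$-consistent when $\delta<1/7$.

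## 1 Introduction

In a single-index model for the conditional density, a scalar response $Y$ and a row vector $X\in\mathbb R^d$ satisfy

$$f(y\mid x)=f(y,x\theta_0), \tag{1.1}$$

with both $\theta_0$ and $f$ unknown. Linear regression with independent errors of unknown density is one example.

Ichimura (1993) estimated an index by semiparametric least squares, and Klein and Spady (1993) used a kernel likelihood for binary responses. Delecroix, Härdle and Hristache (1997, 2003), henceforth DHH, introduced the kernel likelihood for (1.1). Their main result, Theorem 3.1 of the 1997 version, asserts that its maximizer is asymptotically normal, and they identify the variance with the information bound. Their proof uses uniform $n^{-1/4}$ rates for the estimated density and its gradient, stated without proof, and then the projections of four U-statistics. Bouaziz and Lopez (2010) treat censored responses by empirical process methods, assuming Hölder smoothness in both the index and the response. Fan, Peng, Yao and Zhang (2009) use a similar criterion for dimension reduction, and Ma and Zhu (2013) construct a different efficient estimator.

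Our purpose is to prove the DHH theorem using only Bernstein's inequality, the uniform law of large numbers and the central limit theorem. We compare each kernel sum with the true density *smoothed in the response only*. This reference density keeps the single-index structure, so no derivative in $y$ is needed. The linear term of the score is then one U-statistic, whose averaged kernel is an exact derivative. Integrating by parts gives one formula, (6.4), which controls both its mean and its variance.

Several ingredients are classical. Reduction to U-statistics goes back to Powell, Stock and Stoker (1989). Versions of the gradient formula (3.1) appear in Ichimura (1993), Klein and Spady (1993) and Newey (1994). Severini and Wong (1992) and Newey (1994) explain why a profiled nuisance function should have no first order effect. Xu, Jia, Chen and Chen (2026) center at a smoothed population profile in a related problem. Trimming on the index through a pilot estimate is due to Delecroix, Hristache and Patilea (2006).

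We now define the estimator. Let $Z_i=(X_i,Y_i)$ be i.i.d. copies of $Z=(X,Y)$, and let $S$ be a compact set with $P(Z\in S)>0$. The scale is fixed by $\theta_d=1$. With $K_h=K(\cdot/h)/h$, put

$$N_i(\theta)=\frac1{n-1}\sum_{j\ne i}K_h(Y_i-Y_j)K_h(X_i\theta-X_j\theta)1_S(Z_j),\qquad
D_i(\theta)=\frac1{n-1}\sum_{j\ne i}K_h(X_i\theta-X_j\theta)1_S(Z_j).$$

Fix a $C^4$ function $\tau\ge0$, and set $w(z)=1_S(z)\tau(x\theta_0)$ and $w_i=w(Z_i)$. Let $\hat\theta_n$ be a measurable maximizer over $\Theta$ of

$$\hat L_n(\theta)=\frac1n\sum_{i=1}^n w_i\log\frac{N_i(\theta)}{D_i(\theta)}. \tag{1.2}$$

If a logarithm with $w_i>0$ is undefined, $\hat\theta_n$ is arbitrary. The DHH estimator is the case $\tau\equiv1$. For other $\tau$ the weight involves $\theta_0$, and Section 5 shows how to replace it by a pilot estimate.

## 2 Consistency of the estimator

Let $\mathcal Y$ be a closed interval, possibly $\mathbb R$, that contains $y$ whenever $(x,y)\in S$. Integrals in $y$ run over $\mathcal Y$. Let $p_\theta(y,t)$ be $P(Z\in S)$ times the Lebesgue density of $(Y,X\theta)$ given $Z\in S$, and put

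$$q_\theta(t)=\int p_\theta(y,t)\,dy,\qquad f_\theta=p_\theta/q_\theta,\qquad T=X\theta_0,\qquad S_\tau=\{z\in S:\ x\theta_0\in\operatorname{supp}\tau\}.$$

We drop the subscript $\theta_0$. A prime denotes $\partial/\partial t$, and $\nabla$ is the total derivative in $\theta_1,\dots,\theta_{d-1}$. We write $\underline x=\nabla(x\theta)$ for the first $d-1$ coordinates of $x$, and $e_1,\dots,e_d$ for the unit vectors. We assume:

**(B1)** $\Theta\ni\theta_0$ is a compact subset of $\{\theta_d=1\}$. Given $Z\in S$ and $X$, the density of $Y$ is $f_{\theta_0}(\cdot,X\theta_0)$. No other $\theta\in\Theta$ has this property almost surely on $\{w(Z)>0\}$.

**(B2)** $p_\theta(y,x\theta)$ is bounded away from zero on $\Theta\times S_\tau$.

**(B3)** (i) $p_\theta(y,x\theta)$ and its first two $\theta$-derivatives are continuous on $\Theta\times\mathbb R^d\times\mathcal Y$. (ii) $p_\theta(y,\cdot)$ has a third derivative that is Lipschitz on $\mathbb R$, uniformly in $\theta\in\Theta$ and $y\in\mathcal Y$.

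**(B4)** $\theta_0$ is interior to $\Theta$ in $\{\theta_d=1\}$, and $M=-E[w(Z)\nabla^2\log f_\theta(Y,X\theta)]_{\theta=\theta_0}$ is positive definite.

**(C($\delta$))** $h=cn^{-\delta}$ with $c>0$. The kernel is symmetric, with $\int K=1$, $\int\xi^2K=0$ and $\int\xi^4|K|<\infty$. The functions $K,K',K''$ are integrable and Lipschitz. If $\mathcal Y\ne\mathbb R$, also $\int_{-\infty}^\xi K>0$ for $\xi\ge0$.

**Remark (relation to DHH).** For $\tau\equiv1$ and $\mathcal Y=\mathbb R$ these are assumptions (A1)–(A6), (A8) and (C($\delta$)) of DHH, with four conventions made explicit.

1. The scale is fixed as in their simulations. Otherwise $M\theta_0=0$, contrary to (A8).
2. The single-index relation and its uniqueness refer to the retained observations, as in their (4.1). The relation is inherited from (1.1) when $S$ is a product set.
3. The kernel is smooth, since their proof differentiates it twice.
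4. Smoothness holds across the edge of the support, as their proof of (6.1)–(6.2) requires.

Under the last convention their hypotheses are contradictory, because a continuous density with compact support cannot be bounded below on that support. Our proof makes no use of this contradiction. The weight $\tau$ removes it in the index direction and the interval $\mathcal Y$ removes it in the response direction, as Example 5.1 shows. Dropping the convention instead makes their theorem false, by Proposition 5.1.

The numerator and the denominator can be treated together. Let

$$\lambda_h(y)=\int K_h(y-y^*)\,dy^*,\qquad \kappa^N(y,y^*)=\frac{K_h(y-y^*)}{\lambda_h(y)},\qquad\kappa^D=1 .$$

By (C($\delta$)), $\lambda_h$ is bounded away from zero on $\mathcal Y$ for large $n$. It tends to $1$ locally uniformly in the interior of $\mathcal Y$. For either choice of $\kappa$ define

$$g_\theta(y,t)=\int\kappa(y,y^*)p_\theta(y^*,t)\,dy^*,\qquad k_\theta(z,z^*)=\kappa(y,y^*)K_h(x\theta-x^*\theta)1_S(z^*),$$

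$$r_\theta(z,z^*)=\frac{k_\theta(z,z^*)}{g_\theta(y,x\theta)},\qquad u_i(\theta)=\frac1{n-1}\sum_{j\ne i}r_\theta(Z_i,Z_j)-1,\qquad b_\theta(z)=Er_\theta(z,Z)-1 .$$

Thus $u_i$ is the relative error of a kernel sum and $b$ is its bias. Superscripts $N$ and $D$ indicate the choice of $\kappa$ when it matters. Note that $g^D=q$, and put $\tilde f_\theta=g^N_\theta/q_\theta$. We discard from $\hat L_n$ the term $n^{-1}\sum w_i\log\lambda_h(Y_i)$, which is free of $\theta$. Then

$$\hat L_n(\theta)=\frac1n\sum_i w_i\Big\{\log\tilde f_\theta(Y_i,X_i\theta)+\log(1+u_i^N)-\log(1+u_i^D)\Big\}. \tag{2.1}$$

All lemmas are proved in the appendix.

**Lemma 2.1** *Assume (B1)–(B3) and (C($\delta$)) with $0<\delta<1/2$, and let $\epsilon_n=\{\log n/(nh^2)\}^{1/2}$. The following hold for $l=0,1,2$, uniformly over $\theta\in\Theta$, $z\in S_\tau$ and $i\le n$ with $Z_i\in S_\tau$:*

(i) $\nabla^l\log\tilde f_\theta(y,x\theta)\to\nabla^l\log f_\theta(y,x\theta)$;

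(ii) $b_\theta(z)=O(h^4)$ *and* $\nabla^l b_\theta(z)=o(1)$;

(iii) $\nabla^l\{u_i(\theta)-b_\theta(Z_i)\}=O(\epsilon_nh^{-l})$ *almost surely.*

*Moreover, $E[w_i|u_i(\theta_0)|]=O(h^4+1/(h\sqrt n))$.*

**Theorem 2.1** *Under the assumptions of Lemma 2.1, $\hat\theta_n\to\theta_0$ almost surely.*

*Proof.* Averages of a bounded measurable function of $(\theta,Z_i)$ that is continuous in $\theta$ converge to their mean almost surely, uniformly on compact sets (Jennrich 1969). By (2.1) and Lemma 2.1, $\hat L_n$ is therefore eventually well defined and converges uniformly to the continuous function $L(\theta)=E[w\log f_\theta(Y,X\theta)]$. With $\Lambda=f_\theta(Y,X\theta)/f(Y,T)$, conditioning on $X$ and $Z\in S$ gives

$$L(\theta)-L(\theta_0)=E[w\log\Lambda]\le E[w(\Lambda-1)]\le0 .$$

Equality forces $\Lambda=1$ almost surely on $\{w>0\}$, hence $\theta=\theta_0$ by (B1). So $\theta_0$ is the unique maximizer of $L$ on the compact set $\Theta$, and the claim follows. ∎

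## 3 Asymptotic distribution of the estimator

Let $m(t)=E[\underline X\mid T=t,\ Z\in S]$. By (B1), also $E[\underline X\mid Y,T,\ Z\in S]=m(T)$.

**Lemma 3.1** *Assume (B1)–(B4) and (C($\delta$)) with $\delta>0$. Then $m$ has a bounded version that is $C^1$ on $\{q>0\}$. For $g$ equal to $g^N$, $g^D$ or $p$, the product $mg$ is $C^1$ in $t$, with derivative bounded uniformly in $y$ and large $n$. At $\theta_0$, if $t=x\theta_0$ and $q(t)>0$,*

$$\nabla g_\theta(y,x\theta)=\{\underline x-m(t)\}\,g'(y,t)-m'(t)\,g(y,t). \tag{3.1}$$

The terms in $m'$ cancel in a ratio. Hence the scores of $f_\theta(y,x\theta)$ and $\tilde f_\theta(y,x\theta)$ at $\theta_0$ are

$$s(z)=(\underline x-m)f'/f,\qquad \tilde s(z)=(\underline x-m)\tilde f'/\tilde f. \tag{3.2}$$

Both have mean zero given $(Y,T)$ and $Z\in S_\tau$.

**Lemma 3.2** *Under (B1)–(B4) and (C($\delta$)) with $1/8<\delta<1/6$,*

$$\nabla\hat L_n(\theta_0)=\frac1n\sum_i w_i\,s(Z_i)+o_P(n^{-1/2}).$$

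**Theorem 3.1** *Under (B1)–(B4) and (C($\delta$)) with $1/8<\delta<1/6$, the free coordinates of $\hat\theta_n$ satisfy*

$$\sqrt n(\hat\theta_n-\theta_0)=M^{-1}\frac1{\sqrt n}\sum_i w_i\,s(Z_i)+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ N(0,\Sigma),$$

*where $\Sigma=M^{-1}VM^{-1}$ and $V=E[w^2ss^{\mathsf T}]$.*

For $\tau\equiv1$, the matrices $M$ and $V$ are those of DHH.

*Proof of Theorem 3.1.* Since $\delta<1/6$, we have $\epsilon_n=o(h^2)$. By Lemma 2.1, $u_i$, $\nabla u_i$ and $\nabla^2u_i$ tend to zero uniformly. By (2.1), $\nabla^2\hat L_n$ then converges uniformly, almost surely, to the continuous function $\nabla^2L$. By Theorem 2.1, $\hat\theta_n$ eventually lies in any given ball around $\theta_0$. Integrating the Hessian along the segment from $\theta_0$ to $\hat\theta_n$ gives

$$0=\nabla\hat L_n(\hat\theta_n)=\nabla\hat L_n(\theta_0)-\{M+o(1)\}(\hat\theta_n-\theta_0).$$

Now apply Lemma 3.2 and the central limit theorem for the bounded centered vectors $w_is(Z_i)$. ∎

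## 4 Efficiency of the estimator

Here we add assumption (A7)(i) of DHH:

**(B5)** For $z\in S_\tau$, the densities $f_\theta(\cdot,x\theta)$, $\theta\in\Theta$, define equivalent measures.

Following DHH, consider the model for the retained data. The set $S_\tau$ is held fixed, and the observations in it have law $\gamma(y,x\theta)\,dy\,\nu(dx)$, with $\gamma$ and $\nu$ unknown. The information bound is the smallest Fisher information among smooth parametric submodels indexed by $\theta$, counted per original observation.

**Theorem 4.1** *Under (B1)–(B5), the information bound in this model is $I=E[1_{S_\tau}ss^{\mathsf T}]$, and $M=E[w\,ss^{\mathsf T}]$. Hence $\Sigma=I^{-1}$ when $\tau\equiv1$. Also $\Sigma\to I^{-1}$ along weights $0\le\tau\le1$ that have a common support and tend to $1$ almost everywhere on it.*

*Proof.* By (B5), $f_\theta(\cdot,x\theta)$ integrates to one over $\{f(\cdot,x\theta_0)>0\}$. Differentiating once gives $E[s\mid X,\ Z\in S_\tau]=0$. Differentiating twice gives $M=E[w\,ss^{\mathsf T}]$.

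The score of a submodel is $\underline Xf'/f$ plus a function of $(Y,T)$ plus a function of $X$. By (3.2) it can be written $s+a_1(Y,T)+a_2(X)$. Since $s$ is orthogonal to both added terms, the information is at least $I$. The submodel $\gamma=f_\theta$ with $\nu$ fixed has score $s$, so it attains $I$. The claims about $\Sigma$ follow by substitution and dominated convergence. ∎

## 5 Examples

**Example 5.1** Take $d=2$, $\theta=(\beta,1)$ with $|\beta|\le1/4$, and $\theta_0=(0,1)$. Let $X$ have a $C^\infty$ density $\nu$ on $\mathbb R^2$ that is positive exactly on $(-1,1)^2$. Let $f(y,t)=(2+yt)/4$ on $\mathcal Y=[-1,1]$, with $S=[-1,1]^3$ and $\operatorname{supp}\tau=[-1/2,1/2]$. Then

$$p_\theta(y,t)=\tfrac14\int\{2+y(t-\beta\xi)\}\,\nu(\xi,t-\beta\xi)\,d\xi$$

is smooth, and it is positive for $|t|\le3/4$. This gives (B2), (B3) and (B5). The conditional law of $Y$ determines $T$, which on $\{w>0\}$ is not a function of $X\theta$ when $\beta\neq0$. This gives (B1). Finally $M=E[ws^2]>0$. An admissible kernel is $(3-\xi^2)/2$ times the standard normal density.

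**Remark (computable weights).** Assume (B5) and the conditions of Theorem 3.1, with (B2) valid when $\operatorname{supp}\tau$ is enlarged to a closed neighborhood. If $\tilde\theta_n-\theta_0=O_P(n^{-1/2})$, then Theorem 3.1 also holds with $\tau(X_i\tilde\theta_n)$ in place of $\tau(X_i\theta_0)$. Indeed, Lemma 2.1 applies on the larger set, and the weights change uniformly by $O_P(n^{-1/2})$. So $\hat L_n$ and its Hessian change by $o_P(1)$, while the score changes by

$$\Big\{\frac1n\sum_i1_S(Z_i)\,\tau'(T_i)\,s(Z_i)\underline X_i^{\mathsf T}+o_P(1)\Big\}(\tilde\theta_n-\theta_0).$$

This is $o_P(n^{-1/2})$ because $E[s\mid X,\ Z\in S_\tau]=0$.

The next result plays no part in the proof of Theorem 3.1. It shows that the fourth convention of Section 2 cannot be dropped.

Let $X$ have density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$ on the unit disc, so that its projection on every unit vector is uniform on $[-1,1]$. Take $\theta=(\beta,1)$ with $0\le\beta\le2$, and $\theta_0=(1,1)$. Write $v=x\theta/|\theta|$, and $v_0$ for its value at $\theta_0$. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1/2$. Let $Y$ have conditional density $1+v_0\psi(y)$ on $\mathcal Y=[0,1]$, and let $S$ be the whole support. If $\rho$ is the cosine of the angle between $\theta$ and $\theta_0$, then on the supports

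$$q_\theta=1/(2|\theta|),\qquad f_\theta=1+\rho v\psi(y).$$

These are smooth and bounded below, $\theta_0$ is identified, and $M>0$. So the assumptions of DHH hold if smoothness is required only on the supports.

**Proposition 5.1** *In this model take $\tau\equiv1$. Assume (C($\delta$)) with $0<\delta<1/7$ and $K$ supported in $[-1,1]$. Then $\sqrt n\,|\hat\theta_n-\theta_0|\to\infty$ in probability.*

## 6 Appendix

Throughout, $n$ is large and $C$ denotes constants independent of $n$.

### Proof of Lemma 2.1

(i) Since $t=(te_d)\theta$, (B3) shows that $p_\theta(y,t)$ is continuous. It vanishes outside a fixed compact set. For $\underline x$ bounded, the functions in (B3)(i) are therefore bounded and uniformly continuous, and the $t$-derivatives in (B3)(ii) are bounded. Averaging against $\kappa$ preserves these bounds and the moduli of continuity in $x$, up to a constant factor.

Moreover $\int\kappa^N(y,y^*)\,dy^*=1$ and $|\kappa^N|\le C|K_h(y-y^*)|$. So $g^N_\theta(y,x\theta)\to p_\theta(y,x\theta)$ uniformly, together with two $\theta$-derivatives. By (B2) and continuity, $g^N$ and $q$ are bounded below on $\Theta\times S_\tau$. This proves (i).

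(ii) We have

$$Ek_\theta(z,Z)=\int K(\xi)\,g_\theta(y,x\theta-h\xi)\,d\xi=\int K(\xi)\,g_\theta\big(y,(x-h\xi e_d)\theta\big)\,d\xi .$$

By Taylor's formula, the first integral is $g_\theta(y,x\theta)+O(h^4)$. Differentiate the second under the integral sign. By uniform continuity in $x$, its first two $\theta$-derivatives differ from those of $g_\theta(y,x\theta)$ by $o(1)$. Now divide by $g_\theta$.

(iii) Bernstein's inequality states that an average of $n$ i.i.d. variables, bounded by $B$ and with variance at most $\sigma^2$, deviates from its mean by more than $\varepsilon$ with probability at most $2\exp\{-n\varepsilon^2/(2\sigma^2+2B\varepsilon)\}$.

Each entry of $\nabla^lk_\theta(z,Z)$ is bounded by $Ch^{-2-l}$. Its second moment is at most $Ch^{-2-2l}$, because $p_\theta$ is bounded. Given $Z_i$, its average over $j\ne i$ thus deviates from its mean by more than $C_1\epsilon_nh^{-l}$ with probability at most $2n^{-C_1^2/C}$.

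Take a union bound over $i$ and over an $n^{-3}$-net of $\Theta$ with $O(n^{3d})$ points. For large $C_1$ the Borel–Cantelli lemma applies. Between net points the error is $O(n^{-3}h^{-5})=O(\epsilon_n)$, since $\nabla^lk_\theta$ is $Ch^{-5}$-Lipschitz in $\theta$. Dividing by $g_\theta$ gives (iii).

The last assertion follows from (ii) and the second moment bound for $l=0$. ∎

### Proof of Lemma 3.1

Let $\dot p$ be the derivative of $p_\theta(y,t)$ at $\theta_0$ with $t$ held fixed. It is continuous, by (B3)(i) at $x=te_d$. For $\chi\in C_c^\infty(\mathbb R^2)$, differentiating $E[1_S(Z)\chi(Y,X\theta)]=\iint\chi\,p_\theta$ gives

$$\iint\chi'\,mp=\iint\chi\,\dot p .$$

Hence $mp=-\int_{-\infty}^t\dot p$ almost everywhere. Integrating over $y$ shows that $mq$ has a $C^1$ version. So $m$ has a bounded version that is $C^1$ on $\{q>0\}$. For this version $mp$ is continuous, and so $(mp)'=-\dot p$ everywhere.

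Since $m$ does not depend on $y$, averaging against $\kappa$ gives $(mg)'=-\dot g$. The chain rule now yields $\nabla g_\theta(y,x\theta)=\underline x\,g'-(mg)'$, which is (3.1). ∎

### Proof of Lemma 3.2

All gradients are taken at $\theta_0$. Differentiating (2.1) gives

$$\nabla\hat L_n=\frac1n\sum_iw_i\tilde s(Z_i)+U-R^N+R^D, \tag{6.1}$$

where

$$R=\frac1n\sum_iw_i\frac{u_i\nabla u_i}{1+u_i},\qquad U=\frac1{n(n-1)}\sum_{i\ne j}H(Z_i,Z_j),\qquad H(z,z^*)=w(z)\,\nabla(r^N-r^D)(z,z^*).$$

*The first term.* The vectors $w_i(\tilde s-s)(Z_i)$ are i.i.d. and centered by (3.2). They are uniformly $o(1)$ by Lemma 2.1(i). Their average is therefore $o_P(n^{-1/2})$.

*The remainders.* Since $\epsilon_n=o(h^2)$, Lemma 2.1 gives $u_i=o(h^2)$ and $\nabla^2u_i=o(1)$ uniformly, almost surely. We interpolate as in Landau's inequality. Taylor's formula with step $h$ gives

$$h\,\partial_{\theta_l}u_i(\theta_0)=u_i(\theta_0+he_l)-u_i(\theta_0)+o(h^2)=o(h^2).$$

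So $\nabla u_i(\theta_0)=o(h)$ uniformly. By the last assertion of Lemma 2.1,

$$R=o(h)\,O_P\big(h^4+1/(h\sqrt n)\big)=o_P(n^{-1/2}).$$

*The U-statistic.* Put $H_1(z)=EH(z,Z)$ and $H_2(z^*)=EH(Z,z^*)$. Expand $E|U|^2$ and group the pairs of terms according to whether they share zero, one or two indices. This gives

$$E|U|^2\le|EH_2(Z)|^2+\frac1nE|H_1(Z)+H_2(Z)|^2+\frac2{n(n-1)}\sup|H|^2 . \tag{6.2}$$

Here $\sup|H|\le Ch^{-3}$, and $H_1=w\nabla(b^N-b^D)\to0$ uniformly. It remains to study $H_2=A^N-A^D$, where $A(z^*)=E[w(Z)\nabla r(Z,z^*)]$. This vanishes for $z^*\notin S$.

Fix $z^*\in S$ and let $t^*=x^*\theta_0$. Conditioning on $Y=y$, $T=t$ and $Z\in S_\tau$ replaces $\underline X$ by $m(t)$. By (3.1), the conditional mean of $\nabla r(Z,z^*)$ is

$$\frac\kappa g\Big[K_h'(t-t^*)\{m(t)-\underline x^*\}+K_h(t-t^*)m'(t)\Big]
=\frac\kappa g\,\frac{\partial}{\partial t}\Big[K_h(t-t^*)\{m(t)-\underline x^*\}\Big]. \tag{6.3}$$

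Let $\phi=\tau p/g$, with $\phi=0$ where $\tau p=0$. The product $\tau p$ vanishes outside the compact set $\{(y,x\theta_0):z\in S_\tau\}$, and $g$ is bounded below on a fixed neighborhood of this set in $\mathcal Y\times\mathbb R$. So $\phi(y,\cdot)$ has three bounded derivatives, the third Lipschitz, uniformly in $n$ and $y$. Integrating (6.3) against $\tau p$, by parts in $t$, we obtain

$$A(z^*)=\iint\kappa(y,y^*)\,K_h(t-t^*)\,\phi'(y,t)\,\{\underline x^*-m(t)\}\,dy\,dt. \tag{6.4}$$

We draw two conclusions from this formula.

First, $E|H_2|^2\to0$. By (6.4), $A$ is uniformly bounded. For almost every $z^*\in S$ under the law of $Z$, the point $y^*$ is interior to $\mathcal Y$ and $p(y^*,t^*)>0$. We have $g^N\to p$ uniformly with bounded second $t$-derivatives, so also $(g^N)'\to p'$ uniformly. Near $(y^*,t^*)$ it follows that $(\phi^N)'\to\tau'$ uniformly, while $\int(\phi^D)'\,dy=\tau'$ exactly. Hence $A^N(z^*)$ and $A^D(z^*)$ have the same limit, namely $\tau'(t^*)\{\underline x^*-m(t^*)\}$. Dominated convergence gives the claim.

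Second, $EH_2=O(h^4)$. Write $\Delta a=K_h*a-a$, with convolution in $t$. Average (6.4) over $z^*$, and then use the symmetry of $K$ and an integration by parts:

$$EA(Z)=\iint\phi'\,\{\Delta(mg)-m\,\Delta g\}=-\iint(mg)'\,\Delta\phi-\iint\phi'\,m\,\Delta g .$$

Both integrands are supported in a fixed compact set. The factors $(mg)'$ and $\phi'm$ are bounded, and $\Delta\phi$ and $\Delta g$ are $O(h^4)$ by Taylor's formula. This gives the claim.

Inserting these bounds in (6.2), we get

$$nE|U|^2=O(nh^8)+o(1)+O\big(1/(nh^6)\big).$$

This tends to zero because $1/8<\delta<1/6$. ∎

This completes the proof of Theorem 3.1. The rest of the appendix concerns only the counterexample.

### Proof of Proposition 5.1

Let $a=h/|\theta|$ and $\psi_h=K_h*\psi=\psi+O(h^4)$. For $\xi\ge0$ put

$$\omega(\xi)=-\int_{-1}^\xi tK(t)\,dt\Big/\int_{-1}^\xi K(t)\,dt .$$

This function is $C^2$, vanishes for $\xi\ge1$ and is not identically zero. For small $h$, direct integration gives

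$$\frac{Ek^N_\theta(z,Z)}{Ek^D_\theta(z,Z)}=1+\rho\,(v+\eta)\,\psi_h(y),\qquad \eta=a\,\omega\Big(\frac{1+v}a\Big)-a\,\omega\Big(\frac{1-v}a\Big).$$

Call the logarithm of this ratio $\ell_\theta(z)$. In this proof we normalize $r_\theta$ by $Ek_\theta(z,Z)$ instead of $g_\theta$. Then (2.1) and (6.1) hold with $\ell_\theta$ in place of $\log\tilde f_\theta$.

*The mean score.* We have

$$E\ell_\theta(Z)=\frac12\iint(1+\rho v\psi)\log\{1+\rho(v+\eta)\psi_h\}\,dy\,dv,$$

which depends on $\theta$ only through $\rho$ and $a$. At $\theta_0$, $\nabla\rho=0$ and $\nabla a=-a/2$. Since $\int\psi_h=0$,

$$E\nabla\ell=-\frac a4\iint\Big\{\frac{1+v\psi}{1+(v+\eta)\psi_h}-1\Big\}\psi_h\,\partial_a\eta
=\frac a4\iint\frac{\psi_h^2\;\eta\,\partial_a\eta}{1+(v+\eta)\psi_h}+O(h^6).$$

On each of the two end intervals of length $a$, we have $\int\eta\,\partial_a\eta\,dv=\frac32a^2\int_0^1\omega^2$ and $\int|\eta\,\partial_a\eta|\,dv=O(a^2)$. There the integral in $y$ of the remaining factor converges uniformly to $\int\psi^2/(1\pm\psi)>0$. Thus $E\nabla\ell\sim c_0h^3$ with $c_0>0$. As $\nabla\ell$ is bounded, its sample mean is $\{c_0+o_P(1)\}h^3$.

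*The other terms of (6.1).* The new normalizers are bounded below, and their $l$th derivatives are $O(h^{-l})$. The Bernstein argument of Lemma 2.1 therefore gives $\nabla^lu_i=O(\epsilon_nh^{-l})$. So $R=O(\epsilon_n^2/h)=o(h^3)$.

In (6.2) we now have $H_1=0$, hence $EH_2=0$. Also $|H|\le Ch^{-3}$ and $|H_2|\le C/h$. Suppose that $1-|v^*|>3a$, where $v^*=x^*\theta/|\theta|$. Then

$$Er_\theta(Z,z^*)=\iint\kappa(y,y^*)K(\xi)\,F(y,v^*+a\xi)\,dy\,d\xi,$$

with $F^N=(1+\rho v\psi)/(1+\rho v\psi_h)$ and $F^D=1+\rho v\psi$. This has a bounded $\theta$-derivative, so $|H_2|\le C$ outside a set of probability $O(h)$. Hence

$$EU^2=O\big(1/(nh)+1/(n^2h^6)\big)=o(h^6),$$

because $\delta<1/7$. Altogether, $\nabla\hat L_n(\theta_0)=\{c_0+o_P(1)\}h^3$.

*Conclusion.* For $|\beta-1|\le h$ we have $|\nabla^2\ell_\theta|\le C+Ch^{-1}1\{1-|v_0|\le Ch\}$, and this bound has expectation $O(1)$. So $\nabla^2\hat L_n=O_P(1)$ uniformly on that interval. Fix any $C_2>0$. Since $n^{-1/2}=o(h^3)$, with probability tending to one $\nabla\hat L_n$ is positive throughout $|\beta-1|\le C_2n^{-1/2}$. That interval then contains no maximizer. ∎
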